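# A Trade-off between Size and Auxiliary Labels for Non-redundant Causal Justifications

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we examine the atom labels that Cabalar and Fandinno (2016) added to the causal semantics of logic programs. These labels remove redundant justifications, and we ask whether the causal algebra can achieve the same effect with fewer of them. Take a positive, non-disjunctive, uniquely labelled program in which $m$ atoms have alternative rules, at most $d$ each. With $t\le m$ auxiliary labels, its non-redundant justifications can be expressed at $O(d^{m-t})$ times the size of the program. We prove that this exponent is asymptotically optimal in the worst case. For every $\varepsilon\in(0,1)$, infinitely many $m$ and all $d\ge m^{20/\varepsilon}$, an explicit program requires size $d^{(1-\varepsilon)m-t}$. The bound is unconditional, and it allows shared subterms, recursion and arbitrary use of the auxiliary labels. We also obtain an exponential gap in succinctness between the 2016 semantics, with atom labels erased from its output, and the earlier causal graph semantics.

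## 1 Introduction

In Answer Set Programming, every atom of a stable model (Gelfond and Lifschitz 1988) has a derivation. The *causal graph justifications* (CJ) of Cabalar, Fandinno and Fink (2014a) record these derivations in the model itself. Each atom receives an expression built from rule labels with addition '$+$' (alternative causes), product '$*$' (joint causes) and application '$\cdot$'. A short expression may stand for exponentially many justifications.

Cabalar and Fandinno (2016) extended CJ to disjunctive programs. To record which disjunct a rule has caused, they apply the head atom as a further label. They noticed that this also benefits programs without disjunction. Their example, with the atoms renamed, is program $P_1$:

$$
\begin{array}{lll}
r_1: \mathit{power}\leftarrow \qquad& r_3: \mathit{pump}\leftarrow \mathit{power}\qquad& r_5: \mathit{flow}\leftarrow \mathit{pump},\mathit{valve}\\
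r_2: \mathit{power}\leftarrow & r_4: \mathit{valve}\leftarrow \mathit{power}
\end{array}
$$

Under CJ, the value of $\mathit{flow}$ is

$$\big((r_1+r_2)\cdot r_3\ *\ (r_1+r_2)\cdot r_4\big)\cdot r_5 .$$

Two of its four justifications are redundant, since they explain $\mathit{power}$ in one way for the pump and in another for the valve. If we replace $(r_1+r_2)$ by $(r_1+r_2)\cdot \mathit{power}$, these two are absorbed. The label $\mathit{power}$ can then be erased from the survivors without losing information.

It is tempting to think that atom labels are dispensable when there is no disjunction. In $P_1$, the term $(r_1+r_2)\cdot(r_3*r_4)\cdot r_5$ yields the two desired justifications directly. One may hope that a suitable factorisation, or a few well-placed auxiliary labels, would always do. We show that this is not so. Our contributions are the following.

- We determine the worst-case trade-off between size and auxiliary labels for positive, non-disjunctive, uniquely labelled programs. If $m$ atoms have alternative rules, at most $d$ each, then $t\le m$ labels allow a blow-up of $O(d^{m-t})$ (Theorem 1). For infinitely many $m$ and all $d\ge m^{20/\varepsilon}$, size $d^{(1-\varepsilon)m-t}$ can be necessary (Theorem 2). Polynomial size may therefore require almost one auxiliary label per atom.
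- We give programs with $n$ rules and size $O(n)$ whose non-redundant justifications need terms, or CJ programs, of size $2^{\Omega(n^{1/6})}$. For a second such family, polynomial size needs at least $n/(\log_2 n)^6$ auxiliary labels (Theorem 3).

Section 2 recalls the two semantics. Section 3 defines the expressions we consider and gives the upper bound. Section 4 presents the lower bounds. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the Appendix.

## 2 Preliminaries

Programs and sets of labels are finite throughout. We use the concrete presentation of the algebra given by Cabalar et al. (2014a).

**Definition 1 (Causal graph, value).** A *causal graph* (c-graph) over a set $Lb$ of labels is a transitive relation $G\subseteq Lb\times Lb$ that has a loop at each of its vertices. We write $V(G)$ for its vertex set, and $G\cdot G'$ for the transitive closure of $G\cup G'\cup (V(G)\times V(G'))$.

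A *value* is a set of c-graphs closed under supergraphs. Its *justifications* are its $\subseteq$-minimal members. Addition is union and product is intersection. The value $U\cdot U'$ consists of the c-graphs that contain $G\cdot G'$ for some $G\in U$ and $G'\in U'$. The value $0$ is empty, $1$ contains all c-graphs, and a label $l$ denotes the set of c-graphs containing $(l,l)$. □

The *closure* of a set of edges is the least c-graph containing it. For $Z\subseteq Lb$, the *erasure* $\lambda_Z(G)$ is the c-graph obtained by deleting the vertices in $Z$ and their edges.

A *program* is here a set of positive, non-disjunctive rules $r:A\leftarrow B_1,\dots,B_k$ over a set $At$ of atoms. Its size $\|P\|$ is the number of rules plus the number of body occurrences. It is *uniquely labelled* if its rules have distinct labels, none of them an atom name. We then identify each rule with its label.

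Both semantics are instances of one construction. For $Z\subseteq At$, let $I_P^Z$ be the least solution of

$$
I(A)=\sum_{(r:\,A\leftarrow B_1,\dots,B_k)\in P}\big(I(B_1)*\dots*I(B_k)\big)\cdot r\cdot h_A, \tag{1}
$$

where $h_A=A$ if $A\in Z$, and $h_A=1$ otherwise. Then $I^\emptyset_P$ is the least CJ model of $P$, while $I^{At}_P$ is its only causal stable model in the sense of Cabalar and Fandinno (2016). Default negation is handled in both cases by applying (1) to a reduct.

**Definition 2 (Non-redundant justification).** For a uniquely labelled program $P$ and an atom $A$, we put
$$\mathit{Just}(P,A)=\{\lambda_{At}(G)\mid G\text{ is a justification of } I_P^{At}(A)\}.\qquad\square$$

This is the erasure used by Cabalar and Fandinno (2016, Section 5) to compare their semantics with CJ.

## 3 Expressions with auxiliary labels

A lower bound for terms alone might only reflect the repetition of subterms. We therefore allow sharing and recursion.

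**Definition 3 (System).** A *system of size $s$* is a list of equations $X_i=e_i$, for $1\le i\le s$. Each $e_i$ is $0$, $1$, a label, or one of $X_j+X_k$, $X_j*X_k$ and $X_j\cdot X_k$, with no restriction on $j$ and $k$. The *value* of the system is that of $X_1$ in the least solution. □

The least solution is reached by finitely many iterations from $0$. Every finite term gives a system of linear size. The same holds for the value of an atom in a causal stable model of any CJ program, since that model is the least model of a reduct. Such a program may use negation, recursion, new atoms, repeated labels and unlabelled rules.

**Definition 4 (Sound and exact systems).** Let $P$ be uniquely labelled, with set of labels $L$, and let $A$ be an atom. Consider a system with value $U$ over $L\cup Z$, where $Z$ is a set of *auxiliary labels* disjoint from $L$. The system

1. is *sound* if, for every $K\in U$, the graph $\lambda_Z(K)$ contains a member of $\mathit{Just}(P,A)$;
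2. *covers* $G\in \mathit{Just}(P,A)$ if $\lambda_Z(K)\subseteq G$ for some $K\in U$;
3. is *exact* if $\lambda_Z$ maps the justifications of $U$ onto $\mathit{Just}(P,A)$. □

An exact system is sound and covers every non-redundant justification. Auxiliary labels need not correspond to atoms, and they may occur anywhere in the system.

A *support* of $A$ is a minimal set $D\subseteq P$ from which $A$ is derivable. Let $G_D^Z$ be the closure of the following edges, where $r,r'\in D$:

- $(r,r)$;
- $(r,r')$, if the head of $r$ is in the body of $r'$;
- $(r,B)$, if $B\in Z$ is the head of $r$;
- $(B,r')$, if $B\in Z$ is in the body of $r'$.

We write $G_D$ for $G_D^\emptyset$. Any two-step path from a rule through an atom to a rule has a direct edge as a shortcut, so $\lambda_Z(G^Z_D)=G_D$.

**Proposition 1.** Let $P$ be uniquely labelled, and suppose that each atom outside $Z\subseteq At$ heads at most one rule. Then the justifications of $I^Z_P(A)$ are the graphs $G^Z_D$, where $D$ ranges over the supports of $A$. □

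Taking $Z=At$, we see that $\mathit{Just}(P,A)$ always consists of the graphs $G_D$. Proposition 1 also offers two ways of treating an atom with several rules: we may label it, or we may split into one case per rule.

**Theorem 1.** Let $P$ be a uniquely labelled program in which $m$ atoms head more than one rule and no atom heads more than $d$. For every atom $A$ and every $0\le t\le m$, there is an exact system with $t$ auxiliary labels and size $O(d^{m-t}\|P\|)$. □

## 4 Lower bounds

Let $H$ be a directed acyclic graph on atoms $a_1,\dots,a_m$. Program $P(H,d)$ consists of the rules

$$
\begin{aligned}
r_{a,i}&:\ a\leftarrow \text{the in-neighbours of } a &&(a\text{ in }H,\ 1\le i\le d),\\
\top&:\ \mathit{goal}\leftarrow a_1,\dots,a_m .
\end{aligned}
$$

A *selection* $\pi$ is a set containing exactly one rule $r_{a,i}$ for each $a$. The supports of $\mathit{goal}$ are the sets $\pi\cup\{\top\}$, and we denote their graphs by $G_\pi$. Hence $\mathit{goal}$ has $d^m$ non-redundant justifications. For these programs, Definition 4 will always refer to $\mathit{goal}$.

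**Theorem 2.** For every $\varepsilon\in(0,1)$ there are acyclic graphs $H_m$ of bounded degree on $m$ atoms, for infinitely many $m$, with the following property. If $d\ge m^{20/\varepsilon}$, then a sound system for $P(H_m,d)$ with size $s$ and $t$ auxiliary labels covers at most
$$s\, d^{\,t+\varepsilon m}$$
of the $d^m$ non-redundant justifications. In particular, an exact system has size at least $d^{(1-\varepsilon)m-t}$. □

For $t=0$, no expression is much shorter than the list of all the justifications. At the other extreme, the program has $n=md+1\le d^2$ rules, so an exact system of size $n^c$ needs at least $(1-\varepsilon)m-2c$ auxiliary labels. The semantics of Cabalar and Fandinno uses $m+1$.

We can also state bounds in terms of the number of rules alone.

**Theorem 3.** There are two infinite families of programs of the form $P(H,d)$, with $n$ rules and size $O(n)$, such that:

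1. in the first family, every exact system without auxiliary labels has size at least $2^{n^{1/6}}$;
2. in the second, every exact system has size $n^{\Omega(\log\log n)}$ or uses at least $n/(\log_2 n)^6$ auxiliary labels. □

By item 1, a term or CJ program whose justifications for some atom are exactly $\mathit{Just}(P,\mathit{goal})$ must have size $2^{\Omega(n^{1/6})}$. Labels outside $L$ do not help here, because replacing them by $0$ does not change which c-graphs over $L$ belong to a value.

***The choice of $H$.*** High connectivity is not enough for these results. If $H$ consists of all arcs from a set $T$ of atoms to a disjoint set $T'$, then the term
$$\Big(\prod_{a\in T}\sum_i r_{a,i}\Big)\cdot\Big(\prod_{b\in T'}\sum_i r_{b,i}\Big)\cdot\top$$
is exact and has linear size. One application coordinates all the choices at once. To prevent this, we want every way of separating earlier rules from later ones to pass through a single point.

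We say that $H$ is *lattice-shaped* if two conditions hold. First, its reachability order becomes a lattice when a new least and a new greatest element are added. Second, no arc is *implied*, meaning that no longer directed path joins its ends.

We measure connectivity as Seymour and Thomas (1993) do. A *$w$-haven* assigns to each set $T$ of at most $w$ atoms a connected component $C(T)$ of $H-T$, so that $T\subseteq T'$ implies $C(T')\subseteq C(T)$. Components and degrees ignore the direction of arcs.

**Lemma 1.** For every $\varepsilon\in(0,1)$ there is a $\Delta$ such that, for infinitely many $m$, some $\Delta$-regular lattice-shaped graph on $m$ atoms has a $\lfloor(1-\varepsilon)m\rfloor$-haven. □

***From systems to ordinary programs.*** Let $\Gamma$ be the union of all the graphs $G_\pi$, which is itself a c-graph. A *test* is an unlabelled, positive, non-disjunctive program with at most two atoms in each body. It has *input* atoms $e(x,y)$ for $(x,y)\in\Gamma$, which head no rule, and a separate *output* atom.

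A test *accepts* a c-graph $G\subseteq\Gamma$ if it derives the output from the facts $e(x,y)$ with $(x,y)\in G$. It is *sound* if every accepted graph contains some $G_\pi$.

The next lemma is the central step. In a lattice, an auxiliary label can be moved onto a single point, and every application can be split at a single point.

**Lemma 2.** Let $H$ be lattice-shaped and put $N=md+2$. Given a sound system for $P(H,d)$ with size $s$ and $t$ auxiliary labels, there are $N^t$ sound tests, each with at most $sN^3$ rules, such that every covered $G_\pi$ is accepted by one of them. □

It remains to see that a small sound test accepts few justifications.

**Lemma 3.** Let $H$ be $\Delta$-regular, with $\Delta\ge1$, no implied arcs, and a $w$-haven for some $w\ge2$. Given $S\ge1$, put
$$p=2^{1-\Delta},\qquad \kappa=\frac{4m}{p}\,\ln\!\big(2S(d+1)^m p^{-m}\big).$$
A sound test with at most $S$ rules accepts $G_\pi$ for at most a fraction $S(1+\kappa)^{2m}d^{-(w+1)}$ of the selections $\pi$. □

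## 5 Related Work

The closest work is Section 5 of Cabalar and Fandinno (2016). It relates the erased justifications to those of CJ, and shows with program $P_1$ that the two sets can differ. Our results measure the cost of obtaining the former by any expression in the same algebra.

Cabalar et al. (2014b) observe that an atom may have exponentially many justifications and study the complexity of queries about them; see also Fandinno (2016). Counting justifications bounds the size of the disjunctive normal form, but not that of factorised expressions. We know of no earlier trade-off between size and auxiliary labels for the causal algebra.

Supports correspond to the *unambiguous proof trees* of Calautti et al. (2023), who prove that the associated why-provenance problem for Datalog is NP-complete. Deutch et al. (2014) construct small circuits for Datalog provenance. Neither notion of provenance records the order of rule applications. That order is the source of our bounds, since the vertex sets of the graphs $G_\pi$ are described by the short term $\top*\prod_a\sum_i r_{a,i}$.

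Lemma 3 is a monotone circuit lower bound, and we claim no novelty for its method. It uses the approximation method of Razborov (1985) with robust sunflowers (Rossman 2014; Cavalar et al. 2020). The rejected graphs come from the parity equations of Tseitin (1968), with a consistency argument as in Atserias et al. (2007). Closely related bounds follow from lifting theorems (Garg et al. 2018; de Rezende et al. 2024; de Rezende and Vinyals 2025). We give a direct proof because we need a counting version that allows recursion and preserves the exponent.

Boolean bounds do not by themselves control application or auxiliary labels, as the bipartite example shows. This is the role of Lemmas 1 and 2. The placement of auxiliary labels in Lemma 2 uses the classical extension of monotone maps into complete lattices (Banaschewski and Bruns 1967).

## 6 Conclusions and open issues

We have shown that labelling each atom is, in the worst case, an asymptotically optimal way to remove redundant justifications within the causal algebra. On our programs, no use of auxiliary labels improves on Theorem 1 by more than $\varepsilon m+O(1)$ in the exponent. This happens without disjunction, negation or recursion in the program being explained.

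Our bounds concern the three causal operations, and do not exclude other data structures. The sharp exponent is proved only when $d$ is at least a fixed power of $m$. We have also not closed the gap between $2^{n^{1/6}}$ and the $2^{O(n)}$ obtained by listing all supports.

## Appendix. Proofs

### Proof of Proposition 1

Unfolding (1) and distributing over sums shows that $I^Z_P(A)$ consists of the supergraphs of the graphs of derivation trees of $A$. The graph of a tree $\tau$ is the closure of these edges:

- a loop at each rule in $\tau$, and an edge from each rule occurrence to its parent;
- an edge from each rule in $\tau$ to its head, if the head is in $Z$;
- an edge to each rule in $\tau$ from each of its body atoms in $Z$.

Given $\tau$, choose a support $D$ among its rules. We check that $G_D^Z$ is contained in the graph of $\tau$. This is clear for loops and for the generating edges that involve atoms. Consider $r,r'\in D$ such that the head $B$ of $r$ is in the body of $r'$. If $B\in Z$, the graph contains $(r,B)$ and $(B,r')$, hence $(r,r')$. Otherwise $r$ is the only rule for $B$, so it is a child of every occurrence of $r'$.

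Conversely, a support $D$ has a derivation tree whose graph is contained in $G^Z_D$, so $G_D^Z\in I_P^Z(A)$. Distinct supports are incomparable, and therefore so are their graphs. These graphs are thus exactly the minimal members of $I_P^Z(A)$. □

### Proof of Theorem 1

Let $Z$ consist of $t$ of the $m$ atoms with several rules. Keep one rule for each of the other $m-t$ such atoms, in all possible ways. This gives at most $d^{m-t}$ subprograms $P'$, and Proposition 1 applies to each of them.

A support has at most one rule per head, since the first rule that derives each atom suffices. The supports of $A$ in $P$ are therefore the supports of $A$ in the various $P'$. Hence the justifications of $\sum_{P'}I^Z_{P'}(A)$ are the pairwise incomparable graphs $G^Z_D$, whose erasures are the graphs $G_D$. By (1), each summand has a system of size $O(\|P\|)$. □

### Proof of Lemma 1

Choose $\Delta>36/\varepsilon^2$ such that $\Delta-1$ is a prime congruent to $1$ modulo $4$. Lubotzky, Phillips and Sarnak (1988) construct infinitely many $\Delta$-regular graphs, with girth tending to infinity, in which all eigenvalues but the largest have absolute value at most $2\sqrt{\Delta-1}$. Take one with girth greater than $4\Delta$, and let $m$ be its order.

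*The haven.* By the expander mixing lemma, the number of edges between disjoint sets $X$ and $Y$ differs from $\Delta|X||Y|/m$ by at most $2\sqrt{\Delta|X||Y|}$. So any two disjoint sets of size at least $\varepsilon m/3$ are joined by an edge.

Let $|T|\le(1-\varepsilon)m$. Suppose all components of $H-T$ were smaller than $\varepsilon m/3$. Some union of them would then have size in $[\varepsilon m/3,\,2\varepsilon m/3)$. It would have no edge to the rest of $H-T$, which has more than $\varepsilon m/3$ vertices. This is impossible, so some component has size at least $\varepsilon m/3$. It is unique, and we call it $C(T)$. Uniqueness gives $C(T')\subseteq C(T)$ for $T\subseteq T'$.

*The orientation.* Colour the graph properly with $1,\dots,\Delta+1$ and direct each edge towards the larger colour. Directed paths have at most $\Delta$ arcs, so the girth excludes implied arcs.

Let $b,b'$ be minimal common upper bounds of two atoms $a,a'$. Choose directed paths from each of $a,a'$ to each of $b,b'$. Their union is connected and has at most $4\Delta$ edges, so it is a tree. The two paths from $a$ share an initial segment, ending at some vertex $v$, and do not meet again. All arcs on the tree path between $b$ and $b'$ therefore point away from $v$.

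Only one vertex of that path can have this property, so the two paths from $a'$ also part at $v$. Thus $v$ is a common upper bound of $a,a'$ lying below $b$ and $b'$, which gives $b=v=b'$. After adding a least and a greatest element, all binary joins exist. A finite order with a least element and binary joins is a lattice. □

### Proof of Lemma 2

Let $L$ be the set of labels of $P(H,d)$, let $Z$ be the auxiliary labels, and let $U$ be the value of the system. Put $L_\bot=L\cup\{\bot\}$ for a new symbol $\bot$, so that $|L_\bot|=N$.

Given a c-graph $G\subseteq\Gamma$, write $x\preceq y$ if $(x,y)\in G$, or if $x=\bot$ and $y\in V(G)\cup\{\bot\}$. This relation is transitive and is reflexive on $V(G)\cup\{\bot\}$. As a function of $G$, each condition $x\preceq y$ is always true, always false, or equivalent to an input atom. We may therefore use it in the body of a test, deleting the condition or the rule in the first two cases.

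*The tests.* A *placement* is a map $\rho:L\cup Z\to L_\bot$ that is the identity on $L$. There are $N^t$ placements. The test $\Pi_\rho$ has output $X_1(\bot,\top)$ and the following rules, for all $x,u,y\in L_\bot$.

| Equation | Rules |
|---|---|
| $X_i=0$ | none |
| $X_i=1$ | $X_i(x,y)\leftarrow x\preceq y$ |
| $X_i=l$ | $X_i(x,y)\leftarrow x\preceq\rho(l),\ \rho(l)\preceq y$ |
| $X_i=X_j+X_k$ | $X_i(x,y)\leftarrow X_j(x,y)$ and $X_i(x,y)\leftarrow X_k(x,y)$ |
| $X_i=X_j*X_k$ | $X_i(x,y)\leftarrow X_j(x,y),\ X_k(x,y)$ |
| $X_i=X_j\cdot X_k$ | $X_i(x,y)\leftarrow X_j(x,u),\ X_k(u,y)$ |

There are at most $sN^3$ rules. For fixed $G$ and $\rho$, define the c-graphs
$$K_{xy}=\{(l,l')\in(L\cup Z)^2\mid x\preceq\rho(l)\preceq\rho(l')\preceq y\}.$$

*Each test is sound.* We claim that if $X_i(x,y)$ is derived, then $x\preceq y$ and $K_{xy}$ belongs to the value of $X_i$. We use induction on the derivation. All cases except application are immediate from Definition 1.

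For application we have $x\preceq u\preceq y$, so $K_{xu}$ and $K_{uy}$ are contained in $K_{xy}$. If $l\in V(K_{xu})$ and $l'\in V(K_{uy})$, then $x\preceq\rho(l)\preceq u\preceq\rho(l')\preceq y$. Hence $K_{xu}\cdot K_{uy}\subseteq K_{xy}$, which proves the claim.

If $G$ is accepted, then $K_{\bot\top}\in U$. Since $\rho$ fixes $L$, we have $\lambda_Z(K_{\bot\top})\subseteq G$. The system is sound, so $G$ contains some $G_\pi$.

*Each covered justification is accepted.* Let $G=G_\pi$, and let $K\in U$ satisfy $\lambda_Z(K)\subseteq G$. Now $\preceq$ is a lattice order on $V(G)\cup\{\bot\}$, with greatest element $\top$. For $z\in Z$, put
$$\rho(z)=\bigvee\{l\in L\mid (l,z)\in K\},$$
the empty join being $\bot$. Applied to a vertex of $K$ in $L$, the same formula returns that vertex. By transitivity of $K$, it follows that $(l,l')\in K$ implies $\rho(l)\preceq\rho(l')$. Hence $K\subseteq K_{\bot\top}$, and so $K_{\bot\top}\in U$.

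We claim that if $x\preceq y$ and $K_{xy}$ belongs to some iterate of $X_i$, then $\Pi_\rho$ derives $X_i(x,y)$. We use induction on the iterate. Again, only application needs an argument.

Suppose $K_1\cdot K_2\subseteq K_{xy}$, where $K_1$ and $K_2$ belong to the preceding iterates of $X_j$ and $X_k$. Let $u$ be the join of $x$ and all $\rho(l)$ with $l\in V(K_1)$. Then $x\preceq u\preceq y$ and $K_1\subseteq K_{xu}$. For $l'\in V(K_2)$, the element $\rho(l')$ lies above $x$ and above all these $\rho(l)$, hence above $u$. So $K_2\subseteq K_{uy}$.

Iterates are closed under supergraphs. By induction, $X_j(x,u)$ and $X_k(u,y)$ are derived, and then so is $X_i(x,y)$. In particular, $\Pi_\rho$ derives $X_1(\bot,\top)$. □

### Proof of Lemma 3

We use Janson's inequality in the following form (Janson et al. 2000, Theorem 2.14). Let $R$ contain each element of a finite set independently with probability $p$, and let $\mathcal B$ be a non-empty family of non-empty subsets. Put
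$$\mu=\sum_{\beta\in\mathcal B}p^{|\beta|},\qquad \Lambda=\sum_{\beta\cap\beta'\ne\emptyset}p^{|\beta\cup\beta'|},$$
where the second sum is over ordered pairs of members, including $\beta=\beta'$. Then $R$ contains no member of $\mathcal B$ with probability at most $\exp(-\mu^2/(2\Lambda))$.

A *partial selection* $\alpha$ is a subset of a selection, and $\operatorname{dom}\alpha$ is its set of heads. It is *small* if $|\alpha|\le w$. A non-empty family $\mathcal B$ of sets is *spread* if each non-empty set $\gamma$ is contained in at most $\kappa^{-|\gamma|}|\mathcal B|$ of its members.

***Step 1: graphs that must be rejected.*** Fix $a_0\in C(\emptyset)$. Consider assignments $\varphi$ of bits to the edges of $H$. The *equation at $a$* says that the bits on the edges at $a$ have odd sum if $a=a_0$, and even sum otherwise. Each edge occurs in two equations, so no assignment satisfies them all.

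A *colouring* $c$ gives each rule $r_{a,i}$ an assignment to the edges at $a$ that satisfies the equation at $a$. We choose these colours uniformly and independently, so each possible colour has probability $p$.

A small $\alpha$ is *good* for $c$ if some $\varphi$ agrees with the colours of all rules in $\alpha$ and violates exactly one equation, at a vertex of $C(\operatorname{dom}\alpha)$. The zero assignment shows that $\emptyset$ is good. By the haven property, subsets of good sets are good. We also have an extension property.

> (E) If $\alpha$ is good, $\operatorname{dom}\alpha\subseteq T$ and $|T|\le w$, then the witness $\varphi$ can be chosen with its violated equation in $C(T)$.

To see this, flip the bits along a path inside $C(\operatorname{dom}\alpha)$ from the violated vertex to $C(T)$. This moves the violation and changes no edge at $\operatorname{dom}\alpha$. Applying (E) to $\emptyset$ shows that each fixed small $\alpha$ is good with probability at least $p^m$.

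Let $G_c\subseteq\Gamma$ be the closure of the pairs $(x,y)\in\Gamma$ for which $\{x,y\}\setminus\{\top\}$ is good. We claim that $G_c$ contains no $G_\pi$.

Suppose it did, and let $r,r'\in\pi$ be the rules at the ends of an arc $a\to b$. Every pair of $\Gamma$ other than a loop moves strictly upwards in the order of heads. Since the arc is not implied, $(r,r')$ must be one of the pairs generating $G_c$. So $\{r,r'\}$ is good, and the colours of $r$ and $r'$ agree on the edge $ab$. The colours of $\pi$ then combine into an assignment satisfying all the equations, which is impossible.

Hence the test rejects $G_c$ for every $c$.

***Step 2: approximating the test.*** For the atoms $q$ of the test, let $F(q)$ be the least families of small partial selections that satisfy the following conditions.

1. For $(x,y)\in\Gamma$, the set $\{x,y\}\setminus\{\top\}$ is in $F(e(x,y))$.
2. Small supersets of members of $F(q)$ are in $F(q)$.
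3. For a rule $q\leftarrow q_1,\dots,q_k$, where $0\le k\le2$, every small $\alpha$ that belongs to all the $F(q_i)$ is in $F(q)$.
4. Suppose $q$ heads a rule, the members of $\mathcal A\subseteq F(q)$ have a common domain and strictly contain $\alpha$, and $\{\beta\setminus\alpha\mid\beta\in\mathcal A\}$ is spread. Then $\alpha\in F(q)$.

Generate these families one new member at a time, in a fixed order that does not depend on $c$. Condition 4 is used at most $S(d+1)^m$ times. We say that one of these uses *fails* for $c$ if $\alpha$ is good but no member of $\mathcal A$ is.

To bound the probability of failure, fix colours for the rules of $\alpha$ that make it good. Let $T$ be the common domain of $\mathcal A$, and choose $\varphi$ by (E). This assignment satisfies the equations at all atoms of $T$. Let $R$ be the set of rules with head in $T\setminus\operatorname{dom}\alpha$ whose colour agrees with $\varphi$. Each such rule lies in $R$ independently with probability $p$, and $\beta\in\mathcal A$ is good whenever $\beta\setminus\alpha\subseteq R$.

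The sets $\beta\setminus\alpha$ form a spread family and have a common size $\ell\le m$. Grouping pairs by their intersection, and using $p\kappa\ge m$, we obtain
$$\frac{\Lambda}{\mu^2}\le\sum_{j=1}^{\ell}\binom{\ell}{j}(p\kappa)^{-j}\le e^{m/(p\kappa)}-1\le\frac{2m}{p\kappa}.$$
By Janson's inequality, each use fails with probability at most $\exp(-p\kappa/(4m))$. By the choice of $\kappa$, the probability that some use fails is at most $p^m/2$.

***Step 3: the output family is empty.*** Suppose $\alpha_0$ belongs to the family of the output. It is good with probability at least $p^m$, so there is a colouring $c$ for which $\alpha_0$ is good and no use of condition 4 fails.

For this $c$, whenever a good set enters $F(q)$, the atom $q$ is derivable from $G_c$. This follows by induction on the order of generation. For condition 1 we use the definition of $G_c$, and for condition 2 the fact that subsets of good sets are good. For condition 3 we apply the rule, and for condition 4 we use the absence of failure.

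So the test accepts $G_c$, contradicting Step 1.

***Step 4: counting accepted selections.*** Each $F(q)$ has at most $(1+\kappa)^m$ minimal members. If $q$ heads no rule, it has at most one. Otherwise, let $\mathcal M$ be the set of its minimal members with a given domain $T$, and suppose that $|\mathcal M|>\kappa^{|T|}$.

Choose $\alpha$ maximal among the sets contained in at least $\kappa^{-|\alpha|}|\mathcal M|$ members of $\mathcal M$; the empty set qualifies. Since $|\alpha|\le|T|$, more than one member contains $\alpha$, so these members contain it strictly. By maximality of $\alpha$, their remainders form a spread family. Condition 4 then gives $\alpha\in F(q)$, contradicting their minimality. Thus $|\mathcal M|\le\kappa^{|T|}$, and summing over $T$ gives the bound.

Call a selection $\pi$ *exceptional* if, for some rule with body $q_1,q_2$, it contains minimal members $\alpha_1\in F(q_1)$ and $\alpha_2\in F(q_2)$ with $|\alpha_1\cup\alpha_2|>w$. A fixed set of more than $w$ rules lies in at most a fraction $d^{-(w+1)}$ of the selections. The exceptional fraction is therefore at most $S(1+\kappa)^{2m}d^{-(w+1)}$.

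If $\pi$ is not exceptional, then every atom $q$ derived from $G_\pi$ has a member of $F(q)$ contained in $\pi$. This follows by induction on the derivation. Inputs are handled by condition 1, and rules with at most one body atom by condition 3. For two body atoms, take a minimal member of each family inside $\pi$. Their union is small, so conditions 2 and 3 apply.

By Step 3, only exceptional selections can be accepted. □

### Proof of Theorem 2

Take $H_m$ from Lemma 1 with parameter $\varepsilon/2$, so that $w+1>(1-\varepsilon/2)m$. We may assume $t\le m$ and $s\le d^m$, since otherwise the claim is trivial.

We have $N\le 2md\le d^3$, so $S=sN^3\le d^{m+9}$. Hence $\kappa=O(m^2\ln d)$, with a constant that depends only on $\varepsilon$. By Lemmas 2 and 3, the number of covered justifications is at most
$$N^t\, sN^3(1+\kappa)^{2m}d^{\,m-(w+1)}\ \le\ s\,d^{\,t+\varepsilon m/2}\,\big(2m(1+\kappa)^2d^{9/m}\big)^m .$$
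The expression in the last parentheses is $O(m^5d^{9/m}\ln^2 d)$. Since $m^5\le d^{\varepsilon/4}$, it is at most $d^{\varepsilon/2}$ for all large $m$, uniformly in $d\ge m^{20/\varepsilon}$. Discarding finitely many values of $m$ completes the proof. □

### Proof of Theorem 3

Take $H_m$ from Lemma 1 with parameter $1/10$, put $d=m^5$, and let $m$ be large. For $S=m^{m/8}$ we have $\kappa=O(m^2\log m)$. The fraction in Lemma 3 is then at most $m^{m/8+4m+o(m)-9m/2}$, which gives the following statement.

> (∗) A sound test for $P(H_m,d)$ with at most $m^{m/8}$ rules accepts at most a fraction $m^{-m/3}$ of the graphs $G_\pi$.

*Item 1.* Use $P(H_m,d)$, which has $n=m^6+1$ rules. For $t=0$, Lemma 2 yields one sound test that accepts all the $G_\pi$. By (∗), we have $s(n+1)^3>m^{m/8}$. Hence $s\ge2^{n^{1/6}}$ for large $m$.

*Item 2.* Let $H$ be the disjoint union of $k=2^m$ copies of $H_m$. It is lattice-shaped, because atoms in different copies have the new greatest element as their join. Program $P(H,d)$ has $n=km^6+1$ rules, and $N=n+1\le4^m$.

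Let $\Pi$ be a sound test for $P(H,d)$ with at most $m^{m/8}$ rules. For each copy $j$, let $\Gamma_{-j}$ be the restriction of $\Gamma$ to $\top$ and the rules of the other copies. Obtain a test $\Pi_j$ for copy $j$ by deleting the input atoms of $\Gamma_{-j}$ from all bodies.

The test $\Pi_j$ is sound. Indeed, if it accepts $G$, then $\Pi$ accepts the c-graph $G\cup\Gamma_{-j}$. This graph contains some $G_\pi$, so $G$ contains $G_{\pi_j}$, where $\pi_j$ is the part of $\pi$ in copy $j$.

If $\Pi$ accepts $G_\pi$, then by monotonicity each $\Pi_j$ accepts $G_{\pi_j}$. The parts $\pi_j$ of a uniformly random selection are independent. By (∗), $\Pi$ therefore accepts at most a fraction $m^{-mk/3}$ of the graphs $G_\pi$.

Now take an exact system. If $s>m^{m/10}$, its size is $n^{\Omega(\log\log n)}$. Otherwise $sN^3\le m^{m/8}$ for large $m$, and Lemma 2 gives $4^{mt}m^{-mk/3}\ge1$. Hence, for large $m$,
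$$t\ \ge\ \frac{k\log_2 m}{6}\ \ge\ 2k\ \ge\ \frac{n}{(\log_2 n)^6}.\qquad\square$$

## References

- Atserias, A., Bulatov, A. and Dalmau, V. 2007. On the power of $k$-consistency. In *ICALP 2007*.
- Banaschewski, B. and Bruns, G. 1967. Categorical characterization of the MacNeille completion. *Archiv der Mathematik* 18.
- Cabalar, P. and Fandinno, J. 2016. Justifications for programs with disjunctive and causal-choice rules. arXiv:1608.00870.
- Cabalar, P., Fandinno, J. and Fink, M. 2014a. Causal graph justifications of logic programs. *Theory and Practice of Logic Programming* 14. arXiv:1409.7281.
- Cabalar, P., Fandinno, J. and Fink, M. 2014b. A complexity assessment for queries involving sufficient and necessary causes. In *JELIA 2014*, LNCS 8761, 297–310.
- Calautti, M., Livshits, E., Pieris, A. and Schneider, M. 2023. The complexity of why-provenance for Datalog queries. arXiv:2303.12773.
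- Cavalar, B. P., Kumar, M. and Rossman, B. 2020. Monotone circuit lower bounds from robust sunflowers. ECCC TR20-181.
- de Rezende, S. F., Fleming, N., Janett, D. A., Nordström, J. and Pang, S. 2024. Truly supercritical trade-offs for resolution, cutting planes, monotone circuits, and Weisfeiler–Leman. arXiv:2411.14267.
- de Rezende, S. F. and Vinyals, M. 2025. Lifting with colourful sunflowers. In *CCC 2025*.
- Deutch, D., Milo, T., Roy, S. and Tannen, V. 2014. Circuits for Datalog provenance. In *ICDT 2014*.
- Fandinno, J. 2016. Deriving conclusions from non-monotonic cause-effect relations. arXiv:1608.00867.
- Garg, A., Göös, M., Kamath, P. and Sokolov, D. 2018. Monotone circuit lower bounds from resolution. In *STOC 2018*.
- Gelfond, M. and Lifschitz, V. 1988. The stable model semantics for logic programming. In *ICLP/SLP 1988*.
- Janson, S., Łuczak, T. and Ruciński, A. 2000. *Random Graphs*. Wiley.
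- Lubotzky, A., Phillips, R. and Sarnak, P. 1988. Ramanujan graphs. *Combinatorica* 8.
- Razborov, A. A. 1985. Lower bounds on the monotone complexity of some Boolean functions. *Doklady Akademii Nauk SSSR* 281.
- Rossman, B. 2014. The monotone complexity of $k$-clique on random graphs. *SIAM Journal on Computing* 43.
- Seymour, P. D. and Thomas, R. 1993. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B* 58.
- Tseitin, G. S. 1968. On the complexity of derivation in propositional calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*.
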